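\documentclass[12pt]{amsart}
\usepackage{amssymb}
\newcommand{\real}{\mathbb{R}}
\newcommand{\cplx}{\mathbb{C}}
\newcommand{\is}[1]{\mathbf{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\cc}{\mathfrak{c}}
\newcommand{\WW}{\is{W}}
\newcommand{\UU}{\is{U}}
\newcommand{\ZZ}{\is{Z}}
\newcommand{\MM}{\is{M}}
\newcommand{\ww}{\is{w}}
\newcommand{\uu}{\is{u}}
\newcommand{\vv}{\is{v}}
\newcommand{\xx}{\is{x}}
\newcommand{\yy}{\is{y}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\tI}{\mathrm{I}}
\newcommand{\tII}{\mathrm{II}}
\newcommand{\tX}{\mathrm{X}}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{thm}[lemma]{Theorem}
\theoremstyle{remark}
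\newtheorem{rem}[lemma]{Remark}
\newtheorem{rems}[lemma]{Remarks}
\numberwithin{equation}{section}

\title[Convergence \& continuation of spurious minima]{Convergence \& continuation of spurious minima for a model shallow neural network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Arjevani and Field introduced two methods for studying the spurious minima of a two-layer ReLU network with $k$ neurons and identity target: power series in $1/\sqrt{k}$, and continuation from the linear network through leaky ReLU networks. We determine where each method stops working for the families with isotropy $\Delta(S_{k-p}\times S_p)$, $p$ large. These families end in a fold at $k\sim1.9738\ldots p$. The type II series converge all the way to the fold. The type I series diverge at about $4.1\sqrt p$ integer widths where the minimum still exists.

We then disprove the conjecture that every critical point with diagonal isotropy is joined to the linear problem by a path of critical points. For a set of widths of positive density, a non-degenerate spurious minimum admits no such path and lies a fixed distance from every solution of the consistency equations. For another set of positive density, a path leaving the linear problem turns back before it reaches ReLU.
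\end{abstract}
\maketitle

\section{Introduction}

The student-teacher ReLU network with Gaussian inputs is one of the few non-convex learning problems whose bad minima can be described in detail. Safran \& Shamir~\cite{SS} gave a computer assisted proof that it has spurious minima when the number $k$ of neurons is between $6$ and $20$. Arjevani \& Field~\cite{AF} used the symmetry of these minima to develop two analytic approaches.

Their \emph{direct} method expands a family of critical points with isotropy $\Delta(S_{k-p}\times S_p)$ in powers of $1/\sqrt k$. It was carried out for $p\le1$ in~\cite{AF} and for $p\le3$ in~\cite{AF2}, and it underlies later work on the Hessian spectrum~\cite{AFH,AF2} and over-parametrization~\cite{AFA}. General existence results for fractional power series are in~\cite{AFA,A}. These results fix $p$ and give convergence for $k$ beyond an unspecified threshold. For the families with $p\le1$, it is suggested in~\cite[\S1.3]{AF} that convergence persists through the whole range of interest. Huang, Loureiro \& Sarao Mannelli~\cite{HLS} treat all $p$ by a block ansatz, and compare the solutions of the reduced equations with simulations.

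The \emph{indirect} method deforms ReLU to a linear activation. Critical points are sought as end points of paths that start at solutions of a simpler system, the \emph{consistency equations}. It is conjectured in~\cite[\S6.1]{AF} that every critical point with isotropy conjugate to a subgroup of $\Delta S_k$ arises in this way, and the last section of that paper asks whether such a path can bifurcate inside its fixed point space. Liu~\cite{Liu} studies bifurcation from the \emph{global} minimum under the same deformation, and shows that none occurs between the linear and ReLU networks.

We find the limits of both methods by letting $p$ grow with $k$.
\begin{itemize}
\item[---] We construct the series for every $p$ and find their radius of convergence for large $p$. The answer separates the two types of family in~\cite{AF}.
\item[---] We give counterexamples to the path conjecture. They are non-degenerate spurious minima whose isotropy is a maximal subgroup of $\Delta S_k$.
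\item[---] We show that paths from the linear problem can fold, which answers the bifurcation question.
\item[---] We prove, without any symmetry assumption, that a weak form of the conjecture holds for minima protected by a barrier of relative height at least $C/k$.
\end{itemize}

\subsection{Student-Teacher model}
Let $\WW\in M(k,k)$ have rows $\ww^i$ and let the target $I_k$ have rows $\vv^i$. If $\theta$ is the angle between $\ww$ and $\vv$, and $\lambda\in[0,1]$, set
\begin{align}
f_\lambda(\ww,\vv)&=\frac{\lambda\|\ww\|\|\vv\|}{2\pi}(\sin\theta-\theta\cos\theta)+\frac{\ip{\ww}{\vv}}2,\notag\\
\FF_\lambda(\WW)&=\frac12\sum_{i,j}f_\lambda(\ww^i,\ww^j)-\sum_{i,j}f_\lambda(\ww^i,\vv^j)+\frac12\sum_{i,j}f_\lambda(\vv^i,\vv^j).\label{eq:F}
\end{align}
Up to a positive factor, $\FF_\lambda$ is the expected squared loss of a leaky ReLU network with standard Gaussian input~\cite[\S4.2]{AF}. The ReLU objective is $\FF=\FF_1$. Write $\WW^\Sigma=\sum_i\ww^i$. The linear problem $\FF_0$ has the degenerate critical set $\Sigma_0=\{\WW\mid\WW^\Sigma=\is1\}$.

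For $\lambda>0$, let $\Sigma^*_\lambda$ be the set of critical points of $\FF_\lambda$ with non-zero rows. Let $\Sigma_0^*\subset\Sigma_0$ be the solution set of the consistency equations, which are recalled in Section~\ref{sec:prelim}. Put
\[
\Sigma^*=\{(\WW,\lambda)\mid\lambda\in[0,1],\ \WW\in\Sigma^*_\lambda\}.
\]

The group $S_k\times S_k$ permutes rows and columns and preserves $\FF_\lambda$. Let $H=\Delta(S_{k-p}\times S_p)$, where $\Delta G=\{(g,g)\mid g\in G\}$. A matrix in the fixed point space $M(k,k)^H$ is determined by six entries (five if $p=1$). We consider the families whose entries differ by $O(1/k)$ from those of
\[
\diag(-I_{k-p},I_p)\quad\text{(type I)},\qquad\diag(I_{k-p},-I_p)\quad\text{(type II)}.
\]
For $p=1$ these are the types I and II of~\cite{AF}. As in that paper, the equations on $M(k,k)^H$ make sense for real $k$.

\subsection{Outline of paper and main results}
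The following constants are algebraic functions of $\pi$. They are defined in Sections~\ref{sec:limit} and~\ref{sec:series}.
\[
\kappa\approx1.9738,\quad b_\tI\approx2.05,\quad b_\tII\approx0.63,\quad\ell_\tI\approx0.449,\quad\ell_\tII\approx-0.265.
\]

\begin{thm}\label{thm:series}
For $p\ge1$, $\tX\in\{\tI,\tII\}$ and $\lambda\in[0,1]$, there is a type $\tX$ family $\cc^\tX_p(k,\lambda)\in\Sigma_\lambda^*\cap M(k,k)^H$ whose entries are given, for large $k$, by convergent power series in $1/\sqrt k$. For all sufficiently large $p$ there are numbers
\begin{equation}\label{eq:kp}
k_p^\tX(\lambda)=\kappa p-b_\tX\sqrt p+C_\tX+\ell_\tX\frac{\lambda}{2-\lambda}+O(p^{-\frac12})
\end{equation}
and $\tilde k_p(\lambda)=\kappa p+b_\tI\sqrt p+O(1)$, with $C_\tX$ constant and errors uniform in $\lambda$, such that
\begin{enumerate}
\item The family continues analytically to all real $k>k_p^\tX(\lambda)$ and ends in a fold at $k_p^\tX(\lambda)$. If $\lambda>0$, it is a non-degenerate spurious minimum of $\FF_\lambda$, with isotropy $H$, at every integer $k>k_p^\tX(\lambda)$.
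\item The type II series converge if $k>k_p^\tII(\lambda)$ and diverge if $k<k_p^\tII(\lambda)$.
\item The type I series converge if $k>\tilde k_p(\lambda)$ and diverge if $k<\tilde k_p(\lambda)$.
\end{enumerate}
\end{thm}
Divergence means that at least one of the six series diverges. Since $\kappa<2$, there is a single $k_0$ such that the series of both types converge whenever $k\ge k_0$ and $1\le p\le k/2$. The folds lie just outside this range, at $p/k\approx0.5066$.

\begin{thm}\label{thm:path}
There exist $\delta>0$ and sets $\mathcal K_\tII,\mathcal K_\tI\subset\mathbb N$, of natural densities $|\ell_\tII|/\kappa\approx0.134$ and $\ell_\tI/\kappa\approx0.228$, with the following properties.
\begin{enumerate}
\item If $k\in\mathcal K_\tII$, there are $p$ and $\lambda_*\in(0,1)$ such that $\cc=\cc_p^\tII(k,1)$ is a non-degenerate spurious minimum of $\FF$ and
\[
\operatorname{dist}(\cc,\Sigma^*_\lambda)\ge\delta,\quad0\le\lambda<\lambda_*.
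\]
The connected component of $(\cc,1)$ in $\Sigma^*$ is an arc that turns at $\lambda_*$ and returns to $\lambda=1$.
\item If $k\in\mathcal K_\tI$, there are $p$ and $\lambda_*\in(0,1)$ such that $\cc=\cc_p^\tI(k,0)$ solves the consistency equations and
\[
\operatorname{dist}(\cc,\Sigma^*_\lambda)\ge\delta,\quad\lambda_*<\lambda\le1.
\]
The connected component of $(\cc,0)$ in $\Sigma^*$ is an arc that turns at $\lambda_*$ and returns to $\lambda=0$.
\end{enumerate}
As $k$ runs through either set, $\lambda_*/(2-\lambda_*)$ is equidistributed in $(0,1)$.
\end{thm}
Distances and components are taken in the whole of $M(k,k)$. Thus (1) also excludes paths that break the symmetry or reverse direction in $\lambda$. Since $\lambda_*$ can be arbitrarily close to $1$, no leak is small enough for all non-degenerate spurious minima to continue at all widths.

Sections~\ref{sec:prelim} and~\ref{sec:eq} put the equations in a form that is holomorphic in $p/k$, $1/k$ and two small angles. Section~\ref{sec:limit} solves the limit problem for complex $p/k$, and Section~\ref{sec:series} locates the singularities of the series. Section~\ref{sec:stab} deals with directions transverse to the fixed point space. Section~\ref{sec:path} proves Theorem~\ref{thm:path} and the weak form of the conjecture. Two estimates are left to the appendices.

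\section{Preliminaries}\label{sec:prelim}
\subsection{Notation \& Conventions}
Norms of vectors and matrices are Euclidean unless we say otherwise, and $\bar\ww=\ww/\|\ww\|$. Throughout,
\[
\gamma=\pi-2,\quad s=\frac1{\sqrt k},\quad h=\frac1k,\quad\rho=\frac pk,\quad c=1-2\rho,\quad\tau=\frac{2\lambda}{\pi(2-\lambda)}.
\]
Decimal constants come from evaluating the displayed formulas. The proofs use only their signs and crude bounds.

\subsection{The consistency equations}
With $t=\ip{\bar\ww}{\bar\vv}$ and $g(t)=\sqrt{1-t^2}+t\sin^{-1}t$, let
\[
K(\ww,\vv)=\|\ww\|\|\vv\|g(t)=\frac\pi2\,\mathbb E\big(|\ww\xx|\,|\vv\xx|\big),\quad\xx\sim\mathcal N(0,I_k)
\]
(cf.~\cite{CS}). This kernel is even in each variable and is $C^2$ where both are non-zero. We have
\begin{equation}\label{eq:gradK}
\grad_\ww K=\|\vv\|\sqrt{1-t^2}\,\bar\ww+\sin^{-1}(t)\,\vv,
\end{equation}
and the Hessian in $\ww$ has operator norm at most $2\|\vv\|\sqrt{1-t^2}/\|\ww\|$ (see~\cite{SS} and~\cite[\S4.4]{AF}). Let $\GG$ be given by~\eqref{eq:F} with $K$ in place of $f_\lambda$. Since $f_\lambda=\frac\lambda{2\pi}K+\frac{2-\lambda}4\ip\ww\vv$,
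\begin{equation}\label{eq:split}
\mathcal E_\lambda:=\frac{2\pi}\lambda\FF_\lambda=\GG+\frac1{2\tau}\|\WW^\Sigma-\is1\|^2,\quad\lambda>0.
\end{equation}
This is the familiar splitting of the activation into even and odd parts; see for example~\cite{KR}. As is usual for a quadratic penalty~\cite{FM}, we introduce a multiplier. Then $\WW\in\Sigma^*_\lambda$ iff there is a row vector $\bnu$ with
\begin{equation}\label{eq:main}
\grad_{\ww^i}\GG+\bnu=\is0\ \text{ for all }i,\qquad\WW^\Sigma-\is1=\tau\bnu.
\end{equation}
At $\lambda=0$ the system says that $\WW\in\Sigma_0$ and all rows of $\grad\GG$ agree. These are the consistency equations of~\cite[\S6.2]{AF}.

We also separate the first two terms of $g=1+t^2/2+g_4$, in the manner of the tensor expansion of Ge, Lee \& Ma~\cite{GLM}:
\begin{equation}\label{eq:moments}
\GG=\tfrac12\mu^2+\tfrac14\|\MM-I\|^2+\GG_4,
\end{equation}
where $\mu=\sum_i\|\ww^i\|-k$, $\MM=\sum_i\|\ww^i\|(\bar\ww^i)^T\bar\ww^i$, and $\GG_4$ is built from $g_4$. The Taylor coefficients of $g$ are non-negative, so $\GG_4\ge0$.

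\section{Critical point equations on the fixed point space}\label{sec:eq}
Let $\chi=1$ for type II and $\chi=-1$ for type I. Put $\epsilon_i=\chi$ for $i\le k-p$ and $\epsilon_i=-\chi$ otherwise. Let $\UU$ have rows $\uu^i=\epsilon_i\ww^i$, so that $\GG(\UU)=\GG(\WW)$. We label the two blocks of indices by their signs, and write $\iota=\epsilon_i$, $\jmath=\epsilon_j$. Block $\iota$ has size $\rho_\iota k$, where $\rho_\chi=1-\rho$ and $\rho_{-\chi}=\rho$.

On $M(k,k)^H$ we use coordinates $d_\iota,\beta_{\iota\jmath}$ defined by
\[
\|\uu^i\|=1+hd_\iota,\qquad\bar u^i_j=h\beta_{\iota\jmath}\ \ (j\ne i),\qquad\bar u^i_i=\sqrt{1-hN_\iota},
\]
where $N_\iota=\sum_\jmath\rho_\jmath\beta_{\iota\jmath}^2-h\beta_{\iota\iota}^2$. Write $\nu_j=hn_\jmath$ and $\mu=hm$, and collect the nine unknowns as $\zeta=(\beta,n,d,m)$. Finally set
\begin{equation}\label{eq:x}
x_\iota=s\sqrt{N_\iota},\qquad\eta=\tau h.
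\end{equation}
Thus $x_\iota$ is the sine of the angle between $\uu^i$ and $\vv^i$.

\begin{lemma}\label{lem:eq}
Let $R=\diag(\rho_+,\rho_-)$ and $T=\beta+\beta^T+\beta R\beta^T$. In these coordinates, \eqref{eq:main} is equivalent to
\begin{align}
(\tfrac\gamma2-x_\iota)\beta_{\iota\jmath}+(T+TR\beta)_{\iota\jmath}+\iota n_\jmath&=O(h),\label{E1}\\
\jmath-1+\textstyle\sum_\iota\iota\rho_\iota\beta_{\iota\jmath}-\eta n_\jmath&=O(h),\label{E2}\\
m+\tfrac\gamma2d_\iota+\Pi_\iota(\beta,n,\rho)+N_\iota\psi(x_\iota)&=O(h),\label{E3}\\
\rho_+d_++\rho_-d_-&=hm.\label{E4}
\end{align}
Here $\Pi_\iota$ is a polynomial and $\psi(x)=(\sin^{-1}x-x\sqrt{1-x^2})/x^2$. Each $O(h)$ is $h$ times a function of $(\zeta,\rho,h)$ alone, holomorphic for bounded $(\zeta,\rho)$ and small $h$.
\end{lemma}
\begin{proof}
Let $t_{ij}=\ip{\bar\uu^i}{\bar\uu^j}$. By~\eqref{eq:gradK}, the first equation of~\eqref{eq:main} is
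\begin{equation}\label{eq:row}
P_i\bar\uu^i+\sum_j\sin^{-1}(t_{ij})\uu^j-\sum_j\sin^{-1}(\bar u^i_j)\vv^j+\iota\bnu=\is0,
\end{equation}
where
\[
P_i=\sum_{j\ne i}\Big((1+hd_\jmath)\sqrt{1-t_{ij}^2}-\sqrt{1-h^2\beta_{\iota\jmath}^2}\Big)-x_\iota.
\]
For $j\ne i$ we have $t_{ij}=hT_{\iota\jmath}+O(h^2)$, and a sum over $j\ne i$ has $k(\rho_\jmath-h\delta_{\iota\jmath})$ equal terms from block $\jmath$. Equation~\eqref{E4} is the definition of $m$. It gives
\[
P_i=h\big(m-d_\iota+\text{a polynomial in }\beta,\rho\big)-x_\iota+O(h^2).
\]
The terms $j=i$ in~\eqref{eq:row} contribute $\frac\pi2\uu^i-(\frac\pi2-\sin^{-1}x_\iota)\vv^i$. Dividing component $j\ne i$ of~\eqref{eq:row} by $h$ gives~\eqref{E1}. In component $i$, the terms containing $x_\iota$ add up to $x_\iota^2\psi(x_\iota)=hN_\iota\psi(x_\iota)$, and division by $h$ gives~\eqref{E3}. The column sums give~\eqref{E2}.
\end{proof}

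Until Section~\ref{sec:series} we drop the relations~\eqref{eq:x} and regard $\rho,h,x_+,x_-,\eta$ as \emph{independent complex parameters} in \eqref{E1}--\eqref{E4}. Note that $\lambda$ enters only through $\eta$. When $h=0$, \eqref{E3} and~\eqref{E4} form an invertible linear system for $(d,m)$, because $\rho_++\rho_-=1$. It then suffices to consider \eqref{E1} and~\eqref{E2}.

\begin{lemma}\label{lem:zero}
When all five parameters vanish, \eqref{E1}--\eqref{E4} have a unique solution, and its Jacobian is non-singular. For type II, the solution at nearby parameter values has $N_+=0$ whenever $\rho=0$.
\end{lemma}
\begin{proof}
Write $1,2$ for the labels $\chi,-\chi$. Equation~\eqref{E2} gives $\beta_{11}=\chi-1$ and $\beta_{12}=\chi+1$. The entries $11,21,12,22$ of~\eqref{E1} then determine $n_1,\beta_{21},n_2,\beta_{22}$ in turn. Each equation is linear in the new unknown, with coefficients $\chi$, $\frac\gamma2+1$, $\chi$, $\frac\gamma2+2$ respectively.

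For type II and $\rho=0$, \eqref{E4} and the three equations labelled only by $+$ involve only $\beta_{++},n_+,d_+,m$. They are satisfied by zero for all $h,x_\pm,\eta$, and their Jacobian is non-singular. Hence $\beta_{++}=0$, and so $N_+=0$.
\end{proof}
\begin{rem}
The proof gives $\beta_{21}=-4/\pi$ for type II and $\beta_{21}=2-4/\pi$ for type I, in agreement with the coefficients $g_2$ of~\cite[\S8]{AF}.
\end{rem}

\section{The limit problem}\label{sec:limit}
\subsection{Reduction to a plane curve}
Let $h=0$ and $\rho\ne0,1$. Choose square roots of $\rho_\pm$ and put $L=I+R^{\frac12}\beta R^{\frac12}$, $\is n=R^{\frac12}n$ and $\sigma=2\sqrt{\rho_+}\sqrt{\rho_-}$, so that $\sigma^2=1-c^2$. In this section vectors are columns in $\cplx^2$ and the inner product is bilinear. Define two orthonormal bases by
\begin{align*}
\is a&=(\sqrt{\rho_+},-\sqrt{\rho_-}),&\is a'&=(\sqrt{\rho_-},\sqrt{\rho_+}),\\
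\is b&=(\sqrt{\rho_+},\sqrt{\rho_-}),&\is b'&=(-\sqrt{\rho_-},\sqrt{\rho_+}).
\end{align*}
From now on components refer to $(\is b,\is b')$, so $\is a=(\chi c,-\sigma)$ and $\is a'=(\sigma,\chi c)$. Equations \eqref{E1} and~\eqref{E2} become
\begin{equation}\label{eq:L}
\big(\tfrac\gamma2I-\diag(x)\big)(L-I)+(LL^T-I)L+\is a\is n^T=0,\qquad L^T\is a=\is b+\eta\is n.
\end{equation}
Let $\is f=L^T\is a$ and $\yy=L^T\is a'$, and let $\is l_\pm$ be the transposed rows of $L-I$. Multiplying the first equation by $2\is a'^T$ gives
\begin{equation}\label{eq:y}
(2\ip\yy\yy+\gamma-2)\yy+2\ip\yy{\is f}\is f-\gamma\is a'=2x_+\sqrt{\rho_-}\,\is l_++2x_-\sqrt{\rho_+}\,\is l_-.
\end{equation}
Multiplying it by $\is a^T$ determines $\is n$.

Now let $x_\pm=\eta=0$. Then $\is f=\is b$, $\rho_\iota N_\iota=\ip{\is l_\iota}{\is l_\iota}$ and
\begin{equation}\label{eq:rows}
\begin{gathered}
-2\is n=\gamma(\is b-\is a)+2y_1\yy,\\
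\is l_+=\sqrt{\rho_-}(\yy+\is b'),\qquad\is l_-=\sqrt{\rho_+}(\yy-\is b')-2\sqrt{\rho_-}\,\is b.
\end{gathered}
\end{equation}
Set $\omega=2\ip\yy\yy+\gamma-1$, $\alpha=\gamma/(\omega+1)$ and $Y=\chi y_2$. Equation~\eqref{eq:y} says that $y_1=\alpha\sigma$ and $(\omega-1)Y=\gamma c$. Substituting in the definition of $\omega$, we get the same curve for both types:
\begin{equation}\label{eq:curve}
\gamma c=(\omega-1)Y,\qquad8Y^2=q(\omega):=\omega^2+(3-\gamma)\omega+3-2\gamma-\frac A\omega,
\end{equation}
where $A=(2\gamma-1)(\gamma+1)\approx2.748$. Conversely, a point of~\eqref{eq:curve} with $\omega\ne0,-1$ gives a solution $\zeta$, and $\zeta$ does not depend on the choice of square roots.

The Jacobian of \eqref{E1}--\eqref{E4} at this solution is non-singular iff the $\yy$-derivative $J=\diag(\omega+1,\omega-1)+4\yy\yy^T$ of~\eqref{eq:y} is non-singular. With $D(\omega)=4\omega^3-3(\gamma-1)\omega^2-A$, we compute
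\begin{equation}\label{eq:det}
\det J=\frac{D(\omega)}\omega,\qquad\frac{dc}{d\omega}=\frac{(\omega+1)D(\omega)}{16\gamma\omega^2Y}.
\end{equation}
The cubic $D$ has one real root $\omega_*\approx0.919236$, which is simple. Its other roots have real part $\frac38(\gamma-1)-\frac12\omega_*<-0.4$. Define
\[
Y_*=\sqrt{q(\omega_*)/8}\approx0.18729,\qquad c_*=(1-\omega_*)Y_*/\gamma\approx0.01325,
\]
and put $\rho_*=(1+c_*)/2$ and $\kappa=1/\rho_*$. On the branch $Y>0$, the function $c(\omega)$ increases from $-c_*$ to $\infty$ on $[\omega_*,\infty)$. At $\omega=\gamma+1$ we have $c=Y=1$.

\subsection{Complex continuation}
Let $\mathbb H$ be the upper half plane, and let $\mathbb D[a,b]$ be the closed disk with diameter $[a,b]\subset\real$.

\begin{lemma}\label{lem:pick}
The functions $\omega(c)$ and $Y(c)$ defined by this branch extend holomorphically to $\cplx\smallsetminus(-\infty,-c_*]$, with $\re\omega>-\frac13$ and $\omega D(\omega)\ne0$. They are continuous at $-c_*$. If $|\rho|\le\rho_*$, then
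\begin{equation}\label{eq:disks}
\omega\in\mathbb D[0.919,2.82],\qquad Y\in\mathbb D[0.18,1.28].
\end{equation}
\end{lemma}
\begin{proof}
Let $\Omega=\{\omega\in\mathbb H\mid\re\omega>-\frac13\}$. On $\Omega$ and its vertical edge,
\[
\im q=\big(2\re\omega+3-\gamma+A|\omega|^{-2}\big)\im\omega>0.
\]
So we may take $Y=\sqrt{q/8}$ in the first quadrant. Then $c(\omega)$ is holomorphic on $\Omega$, and by~\eqref{eq:det} it has no critical points there.

We claim that $\im c\le0$ or $c=\infty$ at every boundary point of $\Omega$. At $\omega=0,\infty$ we have $c=\infty$. For other real $\omega$, either $\omega\ge1$ and $c$ is real, or $\omega<1$ and $\im c\le0$. If $\omega=-\frac13+iv$ with $v>0$, then $\arg c=\arg(\omega-1)+\arg Y$ lies in $(\frac\pi2,\frac{3\pi}2)$, so $\re c<0$. Expanding $8\gamma^2c^2=(\omega-1)^2q(\omega)$ gives
\[
\frac{8\gamma^2}v\im c^2=\frac43|\omega|^2+\frac A{|\omega|^2}-A+\frac{28}{27}+(\gamma-1)\Big(v^2+\frac83\Big).
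\]
The first two terms add up to at least $4\sqrt{A/3}>A$. Hence $\im c^2>0$ and $\im c<0$, proving the claim.

It follows that $c:\Omega\cap c^{-1}(\mathbb H)\to\mathbb H$ is a proper local homeomorphism, hence a covering. Since $\mathbb H$ is simply connected, the inverse along $(\omega_*,\infty)$ extends to a map $\mathbb H\to\Omega$. By reflection it extends to the slit plane. Near $-c_*$ it is a holomorphic function of $\sqrt{c+c_*}$, because $\omega_*$ is a simple critical point.

For~\eqref{eq:disks} we use a form of the Schwarz lemma that is standard in one-dimensional dynamics~\cite[Chap.~VI]{MS}. Let $\phi$ be $\omega$ or $Y$, and let $\mathcal I=[-c_*,2+c_*]$. The angle subtended by $\phi(\mathcal I)$ at $\phi(c)$ is a bounded positive harmonic function on $\mathbb H$, with boundary value $\pi$ inside $\mathcal I$. By the maximum principle it is at least the angle subtended by $\mathcal I$ at $c$. So $\phi$ maps the disk with diameter $\mathcal I$, which is $\{|\rho|\le\rho_*\}$, into the disk with diameter $\phi(\mathcal I)$. Finally, $\omega=2.82$ gives $Y\approx1.272$ and $c\approx2.027>2+c_*$.
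\end{proof}

\begin{prop}\label{prop:limit}
Let $h=x_\pm=\eta=0$. The solution of Lemma~\ref{lem:zero} continues to a solution $\zeta_0(\rho)$ that is continuous on $\{|\rho|\le\rho_*\}$. At every point of this disk except $\rho_*$, it is holomorphic and has non-singular Jacobian. Along $\zeta_0$, the only zero of $N_+$ or $N_-$ in the disk is a simple zero of $N_+$ at $\rho=0$ for type II.
\end{prop}
\begin{proof}
As $\rho\to0$, the solution of Lemma~\ref{lem:zero} has $\yy\to(0,\chi)$, that is $(\omega,Y)\to(\gamma+1,1)$. So it lies on the branch of Lemma~\ref{lem:pick}, and~\eqref{eq:det} applies. The statement about $N_\pm$ is proved in Appendix~\ref{app:N}.
\end{proof}

\subsection{The fold}
\begin{lemma}\label{lem:fold}
For small $h,x_\pm,\eta$, the solutions $(\zeta,\rho)$ of \eqref{E1}--\eqref{E4} near $(\zeta_0(\rho_*),\rho_*)$ are parametrized holomorphically by $(\omega,h,x_+,x_-,\eta)$. At $(\omega_*,0,0,0,0)$ we have $\partial_\omega\rho=0$ and $\partial^2_\omega\rho<0$. The values there of $e_\pm=\partial\rho/\partial x_\pm$, $e_0=\partial\rho/\partial\eta$ and $\sqrt{N_\pm}$ are as in Table~\ref{tab}.
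\end{lemma}
\begin{table}[h]
\begin{tabular}{|c||c|c|c|c|c|}\hline
&$e_+$&$e_-$&$e_0$&$\sqrt{N_+}$&$\sqrt{N_-}$\\\hline\hline
type II&$0.4925$&$-0.2690$&$0.2110$&$1.3456$&$1.6248$\\\hline
type I&$-0.3863$&$0.6098$&$-0.3576$&$0.9938$&$1.8439$\\\hline
\end{tabular}
\vspace*{0.05in}
\caption{Constants at the fold (rounded).}\label{tab}
\end{table}
\begin{proof}
At the fold, $\yy\approx(0.59476,\,0.18729\chi)$. Since $\det J=0$, the vector
\[
\bxi=\Big(\frac{-y_1}{\omega_*+1},\frac{-y_2}{\omega_*-1}\Big)\approx(-0.3099,\,2.3190\chi)
\]
satisfies $\ip\yy\bxi=\frac14$ and spans the kernel of the symmetric matrix $J$. The inner product of $\bxi$ with the $\rho$-derivative of the left side of~\eqref{eq:y} is
\[
\Theta=2\gamma(\chi\xi_2-c\,\xi_1/\sigma)\approx5.285.
\]
Since $\Theta\ne0$ and $\ip\yy\bxi\ne0$, the implicit function theorem applies with $\rho$ as an unknown and $\omega$ as a parameter. The $\omega$-derivatives come from~\eqref{eq:det}. Next differentiate~\eqref{eq:y}, with $\is f=\is b+\eta\is n$, and take the inner product with $\bxi$. By~\eqref{eq:rows},
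\begin{gather*}
\Theta e_+=2\rho_-(\tfrac14+\xi_2),\qquad\Theta e_-=2\rho_+(\tfrac14-\xi_2)-2\sigma\xi_1,\\
\Theta e_0=-2\ip\yy{\is n}\xi_1-2y_1\ip\bxi{\is n}.
\end{gather*}
Here $-2\is n\approx(1.8642,1.3643)$ for type II and $(1.8340,0.9187)$ for type I. The values of $N_\pm$ also follow from~\eqref{eq:rows}.
\end{proof}

\section{Series in $1/\sqrt k$ and their radius of convergence}\label{sec:series}
We prove Theorem~\ref{thm:series}, except for the second sentence of (1). To do so we restore the relations~\eqref{eq:x}. Write $\rho=z^2$ and $z_*=\sqrt{\rho_*}$. We keep $z$ and $s$ independent at first, and put $z=\sqrt p\,s$ at the end.

By Proposition~\ref{prop:limit}, along $\zeta_0$ the function $N_\iota$ has a square root $S_\iota(z)$ that is continuous on $|z|\le z_*$, holomorphic away from $\pm z_*$, and positive on $(0,z_*]$. \emph{These roots are even in $z$, except that $S_+$ is odd for type II.}

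\subsection{Away from $\pm z_*$}\label{sec:away}
Let $\mathcal D$ be the closed disk $|z|\le z_*$ with open disks of a small radius $\delta_1$ about $\pm z_*$ removed. By the implicit function theorem and compactness, \eqref{E1}--\eqref{E4} have a holomorphic solution close to $\zeta_0$ for $z$ near $\mathcal D$ and small $h,x_\pm,\eta$. The roots $S_\iota$ extend holomorphically to these parameter values. For $S_+$ and type II this uses Lemma~\ref{lem:zero}, which shows that $N_+/\rho$ remains holomorphic.

Put $h=s^2$ and $\eta=\tau s^2$. For small $s$, a second application of the implicit function theorem solves the two equations $x_\iota=sS_\iota$ for $x_\pm$. We obtain a solution $\zeta(z,s,\tau)$ that is holomorphic near $\mathcal D\times\{0\}\times[0,2/\pi]$. For real $z,s>0$ it is real and has $x_\iota>0$, so it satisfies~\eqref{eq:x}. Both steps have invertible linearizations, so the Jacobian of the combined system \eqref{eq:x}--\eqref{E4} is then non-singular.

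For every $p\ge1$, the function $\zeta(\sqrt p\,s,s,\tau)$ is holomorphic at $s=0$. Hence so are the corresponding entries of $\WW$. This defines $\cc_p^\tX(k,\lambda)$ and its series. When $p=1$, one of the $\beta_{\iota\iota}$ corresponds to no matrix entry and is discarded.

\subsection{Near $\pm z_*$}
In the chart of Lemma~\ref{lem:fold}, put $h=s^2$ and solve $x_\iota=s\sqrt{N_\iota}$, taking the roots near $S_\iota(z_*)$. Then $\rho$ becomes a function of $(\omega,s,\eta)$ with a non-degenerate maximum in $\omega$. By the Morse lemma with parameters, we may replace $\omega$ by a holomorphic coordinate $\varpi$, real and increasing for real arguments, so that with $\eta=\tau s^2$
\begin{equation}\label{eq:normal}
\varpi^2=r(s,\tau)-\rho.
\end{equation}
The first derivatives of the critical value in $(s,\eta)$ are those of $\rho$. Hence
\begin{equation}\label{eq:r}
r=\rho_*+Es+(E'+e_0\tau)s^2+O(s^3),\qquad\partial_\tau r=e_0s^2+O(s^3),
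\end{equation}
where $E=\sum_\iota e_\iota S_\iota(z_*)$ and $E'$ is a constant. At fixed $\rho$, the Jacobian of the combined system is singular iff $\varpi=0$.

Near $-z_*$ we do the same, taking the roots near $S_\iota(-z_*)$. The critical value is now $\tilde r=\rho_*+\tilde E|s|+O(s^2)$ for $s<0$, where $\tilde E=-\sum_\iota e_\iota S_\iota(-z_*)$. Table~\ref{tab} and the parity of the $S_\iota$ give
\begin{equation}\label{eq:E}
\begin{aligned}
&\text{type II:}&E&\approx0.663-0.437>0,&\quad\tilde E&\approx0.663+0.437>E,\\
&\text{type I:}&E&\approx0.740,&\tilde E&=-E.
\end{aligned}
\end{equation}

\subsection{The nearest singularity}
Choose $\delta_1$ so small that the two charts cover $\zeta_0$ for $|z\mp z_*|\le3\delta_1$. Let $p$ be large and put $s=z/\sqrt p$. On $|z-z_*|<2\delta_1$, the function $r(z/\sqrt p,\tau)-z^2$ is univalent and real on the real axis. It has one simple real zero $z_1$. Its principal square root is holomorphic off $[z_1,\infty)$ and defines a solution by~\eqref{eq:normal}.

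On the overlap with a small neighbourhood of $\mathcal D$, the solution of Section~\ref{sec:away} lies in the chart. Its coordinate $\varpi$ is close to the principal value of $\sqrt{\rho_*-z^2}$, so the two solutions agree. The same holds near $-z_*$, with a real zero $\tilde z_1$. Thus there is $\delta_2>0$ such that, for all large $p$, the entries of $\cc_p^\tX$ are holomorphic on
\[
\{|z|<z_*+\delta_2\}\smallsetminus\big((-\infty,\tilde z_1]\cup[z_1,\infty)\big),
\]
and $z_1,-\tilde z_1\to z_*$ as $p\to\infty$.

Neither $z_1$ nor $\tilde z_1$ is removable. If all six entries were holomorphic at one of these points, then the row norms, $\beta$, $\omega$ and $\varpi$ would be too. This is impossible because $\varpi^2$ has a simple zero. The radius of convergence in $z$ is therefore $\min(z_1,|\tilde z_1|)$.

Define $k_p^\tX(\lambda)=p/z_1^2$. By~\eqref{eq:r}, it solves
\[
p=\rho_*k+E\sqrt k+E'+e_0\tau+O(k^{-\frac12}).
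\]
This gives~\eqref{eq:kp} with
\[
b_\tX=\kappa^{\frac32}E,\qquad\ell_\tX=-2\kappa e_0/\pi.
\]
In the same way, $p/\tilde z_1^2=\kappa p-\kappa^{\frac32}\tilde E\sqrt p+O(1)$. By~\eqref{eq:E}, the nearest singularity is $z_1$ for type II and $\tilde z_1$ for type I. This proves (2), (3) and the first sentence of (1).\qed

\begin{rem}
At $\tilde z_1$ the type I solution has $x_\pm<0$, so it is not a critical point of any network. The divergence in (3) is caused by a fold of the equations at a negative value of $\sqrt k$.
\end{rem}

\section{Stability and isolation}\label{sec:stab}
We work with $\UU$ in place of $\WW$. The change of variables is an isometry commuting with $H$. For $\ZZ\in M(k,k)$, let $\ZZ_d$ and $\ZZ_o$ be its diagonal and off-diagonal parts, and put
\[
\mathcal Q_\UU(\ZZ)=\|\ZZ^T\UU+\UU^T\ZZ\|^2+2\|\UU\ZZ^T\|^2+(\gamma-2)\|\ZZ\|^2.
\]
The next lemma assumes no symmetry. It is proved in Appendix~\ref{app:H}.

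\begin{lemma}\label{lem:hess}
Suppose that $\|\UU-I\|\le C_0$, and that all rows and columns of $\UU-I$ have norm at most $\delta$, where $\delta$ is small in terms of $C_0$. Then, with constants depending only on $C_0$,
\begin{enumerate}
\item $\|\grad(\GG-\frac12\mu^2)(\UU)\|=O(1)$.
\item $2D^2\GG_\UU(\ZZ,\ZZ)\ge\mathcal Q_\UU(\ZZ_o)+\gamma\|\ZZ_d\|^2-O(\delta+|\mu|)\|\ZZ\|^2$.
\end{enumerate}
\end{lemma}

Along our families $\zeta$ is bounded, so $\mu$ and the entries of $\UU-I$ are $O(1/k)$. Split $\real^k$ into the span of the two block indicators and its orthogonal complement. In operator norm, $\UU$ is then within $O(1/k)$ of $\UU_0=\diag(L,I)$, where $L=I+R^{\frac12}\beta R^{\frac12}$.

If $\ZZ\perp M(k,k)^H$, the first diagonal block of $\ZZ_o$ in this splitting is zero. In terms of its other blocks,
\begin{align*}
\mathcal Q_{\UU_0}(\ZZ_o)={}&\gamma\|\ZZ_o\|^2+\|Z_{22}+Z_{22}^T\|^2+2\|Z_{12}^TL\|^2+2\ip{Z_{12}^TL}{Z_{21}}\\
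&+2\|Z_{21}L^T\|^2+2\ip{Z_{21}L^T}{Z_{12}^T}.
\end{align*}
Completing the squares, we obtain
\begin{equation}\label{eq:trans}
\mathcal Q_{\UU_0}(\ZZ_o)\ge(\gamma-\tfrac12)\|\ZZ_o\|^2,\qquad\ZZ\perp M(k,k)^H.
\end{equation}

\begin{proof}[Completion of the proof of Theorem~\ref{thm:series}]
Let $\lambda>0$. By symmetry, the Hessian at $\cc_p^\tX(k,\lambda)$ preserves $M(k,k)^H$ and its orthogonal complement. The last term of~\eqref{eq:split} is convex. So by Lemma~\ref{lem:hess} and~\eqref{eq:trans}, the Hessian is positive definite on the complement.

On $M(k,k)^H\approx\real^6$ we fix $p$ and let the real parameter $k$ vary in $(k_p^\tX(\lambda),\infty)$. Since $\eta,h\ne0$, equations \eqref{E2} and~\eqref{E4} eliminate $n$ and $m$. The six remaining equations are non-zero multiples of the partial derivatives of $\FF_\lambda|M(k,k)^H$ with respect to the six entries. By Section~\ref{sec:series}, the Hessian of this function is non-singular along the family, so its index is constant. As $k\to\infty$, $L$ tends to a diagonal matrix with entries $\pm1$. For orthogonal $\UU_0$ we have $\mathcal Q_{\UU_0}(\ZZ)\ge\gamma\|\ZZ\|^2$. Lemma~\ref{lem:hess}, applied at a large integer $k$, now shows that the index is zero.

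Since $x_\pm>0$, no row is parallel to a target. Hence $\sum_i|\ww^i\xx|$ and $\sum_i|\vv^i\xx|$ are different functions, $\GG>0$, and the minimum is spurious. The diagonal entries are close to $\epsilon_i$ and the others are close to $0$, so the isotropy is exactly $H$.
\end{proof}

\begin{prop}\label{prop:iso}
There is $\delta>0$ such that the following holds for all large $p$. Let $k$ be an integer with $0<k-k_p^\tX(\lambda_0)\le1$, and let $\cc=\cc_p^\tX(k,\lambda_0)$. For each $\lambda\in[0,1]$, the points of $\Sigma^*_\lambda$ at distance at most $\delta$ from $\cc$ are exactly those given by the real solutions $\varpi$ of~\eqref{eq:normal} with $\rho=p/k$. They all lie within $O(s)$ of $\cc$.
\end{prop}
\begin{proof}
By~\eqref{eq:r}, $r(s,\tau)-p/k=O(s^2)$ for every $\lambda$. So real solutions of~\eqref{eq:normal} have $\varpi=O(s)$, and they give points of $\Sigma_\lambda^*$ within $O(s)$ of $\cc$. Conversely, let $\WW\in\Sigma^*_\lambda$ with $\|\WW-\cc\|\le\delta$. Lemma~\ref{lem:hess} applies throughout this ball, with $2\delta$ in place of $\delta$.

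Step 1: $\mu(\WW)=O(s)$. Vary $\UU$ in the direction $\ZZ=I-h[\epsilon_i\epsilon_j]$. This preserves $\WW^\Sigma$, so the derivative of $\GG$ vanishes by~\eqref{eq:main}. The derivative of $\mu$ is $\sum_i\bar u^i_i-O(1)\ge k/2$, and $\|\ZZ\|\le\sqrt k$. The claim follows from Lemma~\ref{lem:hess}(1).

Step 2: $\WW\in M(k,k)^H$. Let $\WW'$ be the image of $\WW$ under an element of $H$, let $\bnu'$ be its multiplier, and put $\ZZ=\WW'-\WW$. Then $\ZZ\perp M(k,k)^H$ and the segment from $\WW$ to $\WW'$ lies in the ball. Along it the second derivative of $\mu$ is $O(\|\ZZ\|^2)$, so $\mu=O(s+\delta^2)$. Also $\mathcal Q_\UU$ is Lipschitz in $\UU$ for the operator norm. If $\delta$ is small, Lemma~\ref{lem:hess} and~\eqref{eq:trans} give $D^2\GG(\ZZ,\ZZ)\ge\frac14\|\ZZ\|^2$ on the segment. By~\eqref{eq:main},
\[
\tfrac14\|\ZZ\|^2\le\ip{\grad\GG(\WW')-\grad\GG(\WW)}\ZZ=-\tau\|\bnu'-\bnu\|^2\le0.
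\]
Hence $\WW'=\WW$.

Step 3: $\WW$ lies in the chart. Both blocks have size comparable to $k$. So the off-diagonal entries of $\WW-\cc$ are $O(\delta h)$ and the diagonal entries are $O(\delta s)$. Thus $\beta$ is within $O(\delta+s)$ of its value at the fold, and $hd_\iota,hm=O(s)$. With these bounds, the computation in Lemma~\ref{lem:eq} gives~\eqref{E1} with error $O(s)$, so $n$ is bounded. It then gives $m+\frac\gamma2d_\iota=O(1)$, and \eqref{E4} shows that $m$ and $d$ are bounded. Lemma~\ref{lem:eq} now applies as stated, and shows that $\zeta$ is within $O(\delta+s)$ of $\zeta_0(\rho_*)$. For small $\delta$, $\WW$ is therefore one of the solutions described by~\eqref{eq:normal}.
\end{proof}

\begin{rem}
For fixed $p$, Steps 1 and 3 also bound $\zeta$ along any family in $\Sigma^*_\lambda\cap M(k,k)^H$ whose entries are within $O(1/k)$ of those of $\diag(\epsilon_i)$. By Lemma~\ref{lem:zero}, such a family equals $\cc_p^\tX$ for large $k$. So our families include those with $1\le p\le3$ in~\cite{AF,AF2}.
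\end{rem}

\section{Paths of critical points}\label{sec:path}
\subsection{Proof of Theorem~\ref{thm:path}}
Call $p$ \emph{resonant} for type $\tX$ if an integer $k$ lies strictly between $k_p^\tX(0)$ and $k_p^\tX(1)$. Let $\mathcal K_\tX$ be the set of these integers, for $p$ large. As $|\ell_\tX|<1$, Proposition~\ref{prop:iso} applies to them.

Let $p$ be resonant for type II. Since $e_0>0$, \eqref{eq:r} shows that $r(s,\tau)-p/k$ is strictly increasing in $\lambda$. It is negative at $\lambda=0$ and positive at $\lambda=1$, so it has a unique zero $\lambda_*\in(0,1)$. By Theorem~\ref{thm:series}, $\cc=\cc^\tII_p(k,1)$ is a non-degenerate spurious minimum of $\FF$.

By Proposition~\ref{prop:iso}, the part of $\Sigma^*$ over the closed $\delta$-ball about $\cc$ is the arc~\eqref{eq:normal}. This arc has two points for $\lambda>\lambda_*$, one for $\lambda=\lambda_*$, and none for $\lambda<\lambda_*$. It avoids the boundary of the ball, so it is a connected component of $\Sigma^*$. This proves (1). For type I we have $e_0<0$, and the same argument proves (2).

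It remains to count resonant values. Van der Corput's second derivative test~\cite[Theorem 2.2]{GK} states that if $|\phi''|\asymp\Lambda$ on an interval of length $P$, then the sum of $e^{2\pi i\phi(p)}$ over the integers in that interval is $O(P\Lambda^{\frac12}+\Lambda^{-\frac12})$. Apply it on $[P,2P]$ to a fixed non-zero integer multiple of $\kappa p-b_\tX\sqrt p$. Since $b_\tX\ne0$, the sum is $O(P^{\frac34})$. By Weyl's criterion and~\eqref{eq:kp}, $k_p^\tX(0)$ is equidistributed modulo $1$.

Hence the resonant $p$ have density $|\ell_\tX|$, and along them
\[
\frac{\lambda_*}{2-\lambda_*}=\frac{k-k_p^\tX(0)}{\ell_\tX}+o(1)
\]
is equidistributed in $(0,1)$. Since $k_{p+1}^\tX(0)-k_p^\tX(0)\to\kappa>1$, distinct large $p$ give distinct $k$. Therefore $\mathcal K_\tX$ has density $|\ell_\tX|/\kappa$.\qed

\begin{rems}
(1) The minima in Theorem~\ref{thm:path}(1) have no row parallel to another row or to a target, so $\FF$ is real analytic near them. Their isotropy is maximal in $\Delta S_k$ because $p\ne k/2$.\\
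(2) For fixed $\varepsilon>0$ and large $k\ge(\kappa+\varepsilon)p$, Section~\ref{sec:away} shows that the conjectured analytic path does exist for both types. It has length $O(1/k)$, since $\lambda$ enters only through $\eta=\tau/k$.
\end{rems}

\subsection{A weak form of the conjecture}
\begin{prop}\label{prop:weak}
There is a constant $C$ such that the following holds for all large $k$. Suppose $0<\FF(\WW)\le k$, and let $\mathcal O$ be the component of $\{\FF<(1+C/k)\FF(\WW)\}$ containing $\WW$. Then $\mathcal O$ contains a local minimum of $\FF_\lambda$ for every $\lambda\in(0,1]$, and a local minimum of $\GG|\Sigma_0$.
\end{prop}
\begin{proof}
It suffices to show that $\mathcal O$ meets $\Sigma_0$. Indeed, $\mathcal O$ is bounded by~\eqref{eq:moments}, and $\mathcal E_\lambda\ge\mathcal E_1$ with equality on $\Sigma_0$. So the minimum of $\mathcal E_\lambda$ on $\overline{\mathcal O}$, and that of $\GG$ on $\overline{\mathcal O}\cap\Sigma_0$, cannot then be attained on $\partial\mathcal O$.

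Write $\WW^\Sigma-\is1=\varrho\,\is e$ with $\varrho\ge0$ and $\|\is e\|=1$. Starting at $\WW$, solve
\[
\frac{d\ww^i}{d\theta}=-\frac{\|\ww^i\|}{\sum_j\|\ww^j\|}\,\varrho\,\is e,\qquad0\le\theta\le1.
\]
Then $\WW^\Sigma(\theta)-\is1=(1-\theta)\varrho\,\is e$. As long as $\FF\le2k$, \eqref{eq:split} and~\eqref{eq:moments} show that $\mu$, $\|\MM\|$ and $\|\WW^\Sigma\|$ are $O(\sqrt k)$.

Let $a_i=\ip{\bar\ww^i}{\is e}$ and $t=\ip{\bar\ww^i}{\bar\ww^j}$. Differentiating~\eqref{eq:gradK} in $\vv$ gives
\[
\frac\pi2\mathbb E\big(\operatorname{sgn}(\ww^i\xx)\operatorname{sgn}(\ww^j\xx)(\is e\xx)^2\big)=\sin^{-1}t+\frac{2a_ia_j-t(a_i^2+a_j^2)}{\sqrt{1-t^2}}
\]
for $|t|<1$. The left side is bounded, so it equals $t+2a_ia_j-t(a_i^2+a_j^2)+O(t^2)$ for all $t$. Summing with weights $\|\ww^i\|\|\ww^j\|$, we get
\[
\mathbb E\Big(\sum_i\|\ww^i\|\operatorname{sgn}(\ww^i\xx)\,\is e\xx\Big)^2=O\big(\|\WW^\Sigma\|^2+\|\MM\|^2\big)=O(k).
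\]
Now $\sqrt\GG$ is a multiple of the $L^2$ norm of $\sum_i|\ww^i\xx|-\sum_i|\vv^i\xx|$, and $\sum_j\|\ww^j\|\ge k/2$. Hence $\sqrt\GG$ grows by at most $C_1\theta\varrho/\sqrt k$, with $C_1$ constant. By Cauchy--Schwarz, with $\tau=2/\pi$,
\begin{align*}
\mathcal E_1(\WW(\theta))&\le\Big(1+\frac{2\tau C_1^2}k\Big)\Big(\GG(\WW)+\frac{\theta^2\varrho^2}{2\tau}\Big)+\frac{(1-\theta)^2\varrho^2}{2\tau}\\
&\le\Big(1+\frac{2\tau C_1^2}k\Big)\mathcal E_1(\WW).
\end{align*}
So the bound $\FF\le2k$ persists. If $C>2\tau C_1^2$, the path stays in $\mathcal O$ and ends in $\Sigma_0$.
\end{proof}

\section{Discussion}
For the families studied here, the leak acts as a perturbation of order $1/k$. This explains the accuracy of the consistency equations observed in~\cite{AF}. However, $p/k$ also moves in steps of order $1/k$. So for a positive proportion of widths, the leak carries a fold across one of these steps. Proposition~\ref{prop:weak} shows that a minimum can be lost in this way only if it is shallow.

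The folds occur inside the fixed point space, and all transverse eigenvalues stay positive. They therefore differ from the symmetry breaking bifurcations that create spurious minima at small $k$~\cite{AF2,AFB}.

We have not estimated how large $p$ must be in Theorem~\ref{thm:series}, nor the least width at which the path conjecture fails. In particular, we do not decide whether the series with $p\le1$ converge for all $k\ge3$. We also do not know whether the conjecture fails at \emph{every} large width when saddles are included.

\appendix
\section{Zeros of $N_\pm$}\label{app:N}
We complete the proof of Proposition~\ref{prop:limit}. By~\eqref{eq:rows},
\[
N_+=\frac{\rho_-}{\rho_+}\big(\ip\yy\yy+1+2\chi Y\big),\qquad N_-=4(1-\alpha\rho_+)^2+\frac{\rho_+}{\rho_-}(1-\chi Y)^2,
\]
where $2\ip\yy\yy=\omega+1-\gamma$. Assume $|\rho|\le\rho_*$, so that~\eqref{eq:disks} holds.

\subsection{Type II}
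Both $\ip\yy\yy$ and $Y$ have positive real part, so $N_+/\rho\ne0$. Next,
\[
N_-=\big(2-\alpha(1+c)\big)^2+\frac{1+c}{1-c}(1-Y)^2.
\]
By~\eqref{eq:curve} and~\eqref{eq:disks},
\[
|\alpha(1+c)|=\Big|\frac\gamma2+\frac{\omega-1}{\omega+1}\Big(Y-\frac\gamma2\Big)\Big|\le0.571+0.48\times0.71<0.92.
\]
So the first term of $N_-$ has modulus greater than $1.16$. The second term is holomorphic inside the disk, so it suffices to bound it on the boundary, where $|1-c|>1$. We have $|c|=|\omega-1||Y|/\gamma\le1.6|Y|$. The bound $|Y-0.73|\le0.55$ is equivalent to $0.27|Y|^2+0.73|1-Y|^2\le0.4996$, and so $|1-Y|^2\le0.69-0.36|Y|^2$. The second term therefore has modulus at most
\[
\max_{u\ge0}\,(1+1.6u)(0.69-0.36u^2)<1.11.
\]
Hence $N_-\ne0$.

\subsection{Type I}
At $\rho=0$ we have $N_+=(2-4/\pi)^2$ and $N_-=4$. Suppose $\rho\ne0$, so that $\omega\ne\gamma+1$. Then $N_+\ne0$, since $\re\omega>0$ and
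\[
(\ip\yy\yy+1)^2-4Y^2=-\frac{(\omega-\gamma-1)\big(\omega^2+(\gamma+1)\omega+4\gamma-2\big)}{4\omega}.
\]
If $N_-=0$, then $\Xi=(1+Y)/(2-2\alpha\rho)$ satisfies $\Xi^2-1=-1/\rho$, so $|\Xi^2-1|\ge\kappa>1.97$. On the other hand, \eqref{eq:disks} gives $|1+Y-1.73|\le0.55$ and $|\alpha\rho|\le0.302$. Hence $\Xi=\Xi_0(1+u_1)(1+u_2)$, where $|u_1|\le0.32$, $|u_2|\le0.302$ and $\Xi_0=0.865/(1-0.302^2)\approx0.952$. This gives
\[
|\Xi^2-1|\le1-\Xi_0^2+\Xi_0^2\big((1.32\times1.302)^2-1\big)<1.87,
\]
a contradiction.\qed

\section{Proof of Lemma~\ref{lem:hess}}\label{app:H}
Put $\is B=\UU-I$ and assume $\|\ZZ\|=1$. Let $\is z^i$ be the rows of $\ZZ$, and let $\is z^i_\perp$ be the part of $\is z^i$ orthogonal to $\uu^i$. It differs from row $i$ of $\ZZ_o$ by $O(\delta)\|\is z^i\|$. Dots denote derivatives in the direction $\ZZ$. We take the terms of~\eqref{eq:moments} in turn.

\emph{The term $\frac12\mu^2$.} Since $\ddot\mu=\sum_i\|\is z^i_\perp\|^2/\|\uu^i\|$, the second derivative is at least $-O(|\mu|)$.

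\emph{The term $\frac14\|\MM-I\|^2$.} Let $\bar\UU$ have rows $\bar\uu^i$. In operator norm, $\bar\UU-\UU$ and $\MM-\UU^T\UU$ are $O(\delta)$. Also $\|\MM-I\|=O(1)$. For diagonal $\is D$ we have $\|\is D\is B\|\le\delta\|\is D\|$. Hence
\begin{align*}
\dot\MM&=\ZZ^T\bar\UU+\bar\UU^T\ZZ-\bar\UU^T\diag\big(\ip{\is z^i}{\bar\uu^i}\big)\bar\UU\\
&=\ZZ_o^T\UU+\UU^T\ZZ_o+\ZZ_d+O(\delta),\\
\ddot\MM&=\sum_i\|\uu^i\|^{-1}\big(2(\is z^i_\perp)^T\is z^i_\perp-\|\is z^i_\perp\|^2(\bar\uu^i)^T\bar\uu^i\big).
\end{align*}
In particular this term has bounded gradient. By the column bound, the diagonal of $\ZZ_o^T\UU$ has norm $O(\delta)$, and $\bar\uu^i(\MM-I)(\bar\uu^i)^T=O(\delta)$. Twice the second derivative is $\|\dot\MM\|^2+\ip{\MM-I}{\ddot\MM}$, which therefore equals
\[
\|\ZZ_o^T\UU+\UU^T\ZZ_o\|^2+\|\ZZ_d\|^2+2\|\UU\ZZ_o^T\|^2-2\|\ZZ_o\|^2+O(\delta).
\]

\emph{Terms of $\GG_4$ with $i=j$.} Up to a constant, these are
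\[
\frac{\pi-3}4\|\uu^i\|^2+\|\uu^i\|+\frac{(u^i_i)^2}{2\|\uu^i\|}-K(\uu^i,\vv^i).
\]
The gradient vanishes at $\vv^i$, so it is $O(\|\uu^i-\vv^i\|)$. The Hessian of the last summand is $O(\delta)$. Summing over $i$, twice the second derivative is $(\gamma-1)\|\ZZ_d\|^2+\gamma\|\ZZ_o\|^2+O(\delta)$.

\emph{Terms of $\GG_4$ with $i\ne j$.} The function $g_4$ vanishes to fourth order at $0$. So a term with cosine $t$ has gradient $O(|t|^3)$ and second derivative $O(t^2)(\|\is z^i\|^2+\|\is z^j\|^2)$. Up to bounded factors, the cosines are the off-diagonal entries of $\is B$ and of $\is B+\is B^T+\is B\is B^T$. Their squares sum to $O(\delta^2)$ along each row and column, and to $O(1)$ in total. These terms therefore contribute $O(1)$ to the gradient and $O(\delta)$ to the second derivative.

Adding the contributions proves both statements.\qed

\begin{thebibliography}{99}
\bibitem{A} Y.~Arjevani. Hidden minima in two-layer ReLU networks. arXiv:2312.16819.
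\bibitem{AF} Y.~Arjevani and M.~Field. Symmetry \& critical points for a model shallow neural network. \emph{Physica D} 427 (2021); arXiv:2003.10576.
\bibitem{AFH} Y.~Arjevani and M.~Field. Analytic characterization of the Hessian in shallow ReLU models: a tale of symmetry. \emph{NeurIPS} 2020; arXiv:2008.01805.
\bibitem{AF2} Y.~Arjevani and M.~Field. Analytic study of families of spurious minima in two-layer ReLU neural networks: a tale of symmetry II. \emph{NeurIPS} 2021; arXiv:2107.10370.
\bibitem{AFA} Y.~Arjevani and M.~Field. Annihilation of spurious minima in two-layer ReLU networks. \emph{NeurIPS} 2022; arXiv:2210.06088.
\bibitem{AFB} Y.~Arjevani and M.~Field. Equivariant bifurcation, quadratic equivariants, and symmetry breaking for the standard representation of $S_n$. arXiv:2107.02422.
\bibitem{CS} Y.~Cho and L.~K. Saul. Kernel methods for deep learning. \emph{NIPS} 2009.
\bibitem{FM} A.~V. Fiacco and G.~P. McCormick. \emph{Nonlinear Programming: Sequential Unconstrained Minimization Techniques}. Wiley, 1968.
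\bibitem{GLM} R.~Ge, J.~D. Lee and T.~Ma. Learning one-hidden-layer neural networks with landscape design. \emph{ICLR} 2018.
\bibitem{GK} S.~W. Graham and G.~Kolesnik. \emph{Van der Corput's Method of Exponential Sums}. Cambridge University Press, 1991.
\bibitem{HLS} J.~Huang, B.~Loureiro and S.~Sarao Mannelli. Sharp description of local minima in the loss landscape of high-dimensional two-layer ReLU neural networks. arXiv:2604.09412.
\bibitem{KR} M.~K\"uhn and B.~Rosenow. Explaining near-zero Hessian eigenvalues through approximate symmetries in neural networks. arXiv:2607.07845.
\bibitem{Liu} J.~Liu. Nonlinear dynamics in optimization landscape of shallow neural networks with tunable leaky ReLU. arXiv:2510.25060.
\bibitem{MS} W.~de Melo and S.~van Strien. \emph{One-Dimensional Dynamics}. Springer, 1993.
\bibitem{SS} I.~Safran and O.~Shamir. Spurious local minima are common in two-layer ReLU neural networks. \emph{ICML} 2018.
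\end{thebibliography}
\end{document}
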